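\documentclass[onecolumn,aps,floatfix]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Fb}{\bar F}
\begin{document}

\title{On the Extremality of Steady Warming for Record Temperatures
with Log-Concave Weather Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study record-breaking temperatures when independent, identically
distributed weather fluctuations are added to an arbitrary climate history.
If the weather has a log-concave density and is independent of the history,
we prove that steady warming is asymptotically extremal. For every history
that stays in a band of width $\Delta$ for $n$ years, the mean number of
records is at most its stationary value plus $np(\Delta/n)$, where $p(v)$ is
the limiting record rate under linear warming at speed $v$. Linear warming
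attains this bound up to an additive logarithmic error. A parallel inequality
governs the sizes of the record jumps. It follows that adding independent
stationary variability of finite mean to a linear warming trend, however
strongly correlated that variability is, cannot raise the long-run record
frequency, and can only enlarge the annual increment of the record in convex
order. For Gaussian weather the frequency strictly drops unless the
variability is constant in time. For Gaussian weather of variance $\sigma^2$
and $0<\Delta=o(n\sigma)$, the largest possible mean number of records is
asymptotic to $\ln n+(\Delta/\sigma)\sqrt{2\ln(n\sigma/\Delta)}$. Finally,
for any continuous weather distribution of finite mean, histories with two
constant warming rates are optimal in the long run up to a factor $e$, and
this factor cannot be lowered.
\end{abstract}
\maketitle

\section{INTRODUCTION}

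When a city reports a run of record highs, their number is often compared
with what a steadily warming climate would produce. Real climates do not warm
steadily. They pause, they dip after volcanic eruptions, and they swing with
the oceans over decades. Can such irregularities generate more records than
steady warming of the same overall size? If they can, then an excess of
records may reflect the shape of the climate history as much as the amount of
change. In this work we answer this question for all histories at once, and
for the magnitude of records as well as their frequency.

The question is suggested by the study of Redner and Petersen \cite{RP}. They
described the temperature on a fixed calendar day by independent fluctuations
about a linear trend, and concluded that 126 years of Philadelphia records
could not yet reveal such a trend. In separate simulations, they found no
visible effect of power-law correlations. Their own data, however, show
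annual highs that rise until about 1950, fall until 1965, and then rise
again.

The linear model goes back to Ballerini and Resnick, who showed that the
record rate tends to a limit $p(v)$ that depends on the drift $v$
\cite{BR85}, and who extended the existence of a limiting rate to stationary
noise \cite{BR87}. Much is now known about this model \cite{LW,FWK,GLLS},
and it describes pooled station data well \cite{WK}. In the climate setting,
nonlinear trends \cite{RC} and long-range correlations \cite{NMT} have mostly
been examined one scenario at a time. The closest results that we know for
arbitrary histories come from the smoothed analysis of algorithms
\cite{MT,Dam}, where records are called left-to-right maxima. If $n$ numbers
in $[0,1]$ are perturbed by independent noise, the worst-case mean number of
records is of order $\sqrt{n/d}+\ln n$ for uniform noise of width $d\geq1/n$.
For Gaussian noise of variance $\sigma^2$, the bound of Ref.~\cite{Dam} is
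$O(\sigma^{-1}\ln^{3/2}n+\ln n)$.

Here we show that the linear model bounds every other history. Let the
temperature in year $t=0,\ldots,n$ be $m_t+X_t$. Suppose that the $X_t$ are
independent with a common log-concave density, as are the exponential and
Gaussian variables of Ref.~\cite{RP}, and let the $m_t$ be any numbers in an
interval of length $\Delta$. Then the number of records $N_n$ obeys
\begin{equation}
\label{intro}
\E N_n\;\leq\;\Big(1+\frac12+\cdots+\frac1{n+1}\Big)+n\,p(\Delta/n).
\end{equation}
The first term is the mean count in a stationary climate. There is no error
term and no unspecified constant. For the linear history, the ratio of the
two sides tends to 1 as $n\to\infty$, uniformly in $\Delta$ and in the
density. Equation~(\ref{intro}), together with its counterpart for the sizes
of the record jumps, is our main result.

After setting up the model in Sec.~\ref{model}, we show in Sec.~\ref{cover}
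that record statistics are controlled by the length covered by a family of
random intervals, and that equally spaced intervals cover best. In
Sec.~\ref{main} we deduce Eq.~(\ref{intro}) and a corresponding tail bound.
We also show that, for positive and strictly log-concave densities, only
nearly linear histories approach the maximal rate, and we determine the worst
case of Refs.~\cite{MT,Dam} asymptotically for Gaussian and uniform noise. In
Sec.~\ref{var} we add to a linear trend an arbitrary integrable stationary
process that is independent of the weather. Such variability can only trade
many small records for fewer and larger ones. In Sec.~\ref{general} we drop
log-concavity and let the history respond to past weather. Histories with two
constant warming rates are then optimal in the long run up to the sharp
factor $e$. Section~\ref{disc} discusses the scope of these results.

\section{WEATHER AND CLIMATE HISTORIES}
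\label{model}

Fix a calendar day and write its temperature in year $t$ as
\begin{equation}
T_t=m_t+X_t,\qquad t=0,1,\ldots,n,\qquad n\geq1.
\end{equation}
The \emph{weather} variables $X_t$ are independent, with a common continuous
distribution function $F$ of finite mean. We put $\Fb=1-F$ and $h=-\ln F$.
The sequence $m_t$ is the \emph{history}, and its \emph{range} is
$\max_t m_t-\min_t m_t$. It need not be monotone, and it is deterministic
unless we say otherwise. Nothing is assumed about the relation between
different calendar days.

The standing record is $M_t=\max_{s\leq t}T_s$, and its annual increment is
$J_t=M_t-M_{t-1}$. The number of records, including the initial observation,
is $N_n=1+\#\{1\leq t\leq n:J_t>0\}$. By independence,
\begin{equation}
\label{rate-t}
\Prob(J_t>0)=\int\prod_{j=1}^{t}F(x+m_t-m_{t-j})\,dF(x).
\end{equation}
For a constant history this probability is $1/(t+1)$, so that $\E N_n$ is the
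harmonic number $H_{n+1}=\sum_{k=1}^{n+1}1/k$ \cite{ABN}. We write $\E_0$ for
averages under a constant history.

\subsection{Steady warming}

For the history $m_t=vt$ with $v\geq0$, it is convenient to extend the
weather to negative times. The increment after an infinitely long observation
period, and the limiting record rate of Ref.~\cite{BR85}, are
\begin{equation}
\label{pv}
J^{(v)}=\Big(X_0-\sup_{j\geq1}\,(X_{-j}-jv)\Big)_+,\qquad
p(v)=\Prob(J^{(v)}>0)=\int\prod_{j\geq1}F(x+jv)\,dF(x),
\end{equation}
where $z_+=\max(z,0)$. The function $p$ is nondecreasing and $p(0)=0$.
Equation~(\ref{rate-t}) gives a lower bound that we will use several times:
\begin{equation}
\label{lower}
\Prob(J_t>0)\geq\max\Big\{\frac1{t+1},\,p(v)\Big\}
\quad\text{if } m_s-m_{s-1}\geq v \text{ for all } 1\leq s\leq t.
\end{equation}

\subsection{Gumbel distribution}

One solvable case shows what to expect. For $F(x)=\exp(-e^{-x})$, the record
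probability in year $t$ is $e^{m_t}/W_t$, where $W_t=\sum_{s\leq t}e^{m_s}$,
and $p(v)=1-e^{-v}$ \cite{Yang,BR85,ABN}. The probabilities of not setting a
record are $W_{t-1}/W_t$, and their product telescopes. For a history of
range $\Delta$, the inequality of arithmetic and geometric means then gives
\[
\frac{\E N_n-1}{n}\leq1-\Big(\frac{W_0}{W_n}\Big)^{1/n}
\leq p\Big(\frac{\Delta+\ln(n+1)}{n}\Big).
\]
This argument works because one number, $W_t$, determines the law of the
standing record. For Gaussian weather that law depends on the entire past of
the history, and a different approach is needed.

\section{RECORDS AS A COVERING PROBLEM}
\label{cover}

From here to the end of Sec.~\ref{var}, the weather has a log-concave density
$f$. We use the standard fact that $F$ and $\Fb$ are then also log-concave
\cite{Prek}. The log-concavity of $\Fb$ turns record statistics into a
covering problem, and that of $F$ allows us to solve this problem.

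\subsection{Crossing a temperature level}

To treat frequency and magnitude together, define for $z\geq0$
\[
g_0(z)=\mathbf 1\{z>0\},\qquad g_\delta(z)=\min(z/\delta,1)\quad(\delta>0).
\]
Let $x^*\leq\infty$ be the upper end of the support, and take $f=0$ outside
the interior of the support. For $y<x^*$ put
\[
\lambda_0(y)=\frac{f(y)}{\Fb(y)},\qquad
\lambda_\delta(y)=\frac{\Fb(y)-\Fb(y+\delta)}{\delta\,\Fb(y)}\quad(\delta>0).
\]
Because $\Fb$ is log-concave, each $\lambda_\delta$ is nondecreasing. It is
also left-continuous and vanishes at $-\infty$. Hence
$\lambda_\delta(z)=\int\mathbf 1\{y<z\}\,d\lambda_\delta(y)$, where
$d\lambda_\delta$ is a \emph{positive} measure on $(-\infty,x^*)$.

We now count records by the temperature levels that they cross. Let $\tau_x$
be the first year in which $T_t>x$, and set $M_{-1}=-\infty$, so that
$g_\delta(J_0)=1$. Then
$\Prob(\tau_x=t)=\Prob(M_{t-1}\leq x)\,\Fb(x-m_t)$, and
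\begin{equation}
\label{level}
\E g_\delta(J_t)=\int\Prob(\tau_x=t)\,\lambda_\delta(x-m_t)\,dx .
\end{equation}
For $\delta=0$, this follows by conditioning on $T_t=x$. For $\delta>0$, it
follows because $\delta g_\delta(J_t)$ is the length of the set
$\{x:M_{t-1}\leq x<T_t\leq x+\delta\}$. Equation~(\ref{level}) extends the
classical description of stationary record values by the hazard rate
$\lambda_0$ \cite{Shor}.

Summing over $t$ and using Fubini's theorem gives
\begin{equation}
\label{layer}
1+\sum_{t=1}^n\E g_\delta(J_t)=\int\E|V_y|\,d\lambda_\delta(y),\qquad
V_y=\{x<M_n:\ x-m_{\tau_x}>y\},
\end{equation}
where $|\cdot|$ denotes length. Thus $V_y$ consists of the levels whose first
crossing required a weather anomaly larger than $y$. If $x\in V_y$ and
$t=\tau_x$, then $m_t+y<x<T_t$. Therefore
\begin{equation}
\label{union}
V_y\subset U_y\equiv\bigcup_{t=0}^n\,(m_t+y,\ m_t+X_t),
\end{equation}
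where an interval is empty if $X_t\leq y$. The set $U_y$ does not depend on
the order of the years, and $V_y=U_y$ for nondecreasing histories. (A
reduction to sorted inputs is also used for uniform noise in
Ref.~\cite{MT}.) In particular, for a constant history,
\begin{equation}
\label{const}
1+\sum_{t=1}^n\E_0\, g_\delta(J_t)
=\int\E\Big(\max_{0\leq t\leq n}X_t-y\Big)_+d\lambda_\delta(y).
\end{equation}

The derivation of Eq.~(\ref{level}) also applies to steady warming with $v>0$
and an infinite past. Put $G(x)=\prod_{j\geq0}F(x+jv)$, which increases from
0 to 1. Then $\Prob(\tau_x=0)=G(x+v)-G(x)$, and the integral of this
difference over $x>y$ telescopes. Hence
\begin{equation}
\label{steady}
\E g_\delta(J^{(v)})=\int c_y(v)\,d\lambda_\delta(y),\qquad
c_y(v)=\int_0^v\Big[1-\prod_{j\geq0}F(y+s+jv)\Big]ds .
\end{equation}
Integrating the same difference over all $x$ gives $\E J^{(v)}=v$. The
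quantity $c_y(v)$ is the mean length covered per interval when the left ends
of the intervals form a lattice of spacing $v$.

\subsection{Equal spacing covers best}

The probability that a level is left uncovered is the exponential of a sum of
contributions, one from each interval. This link between coverage and convex
functions of shot noise is familiar in stochastic geometry \cite{BY}. We need
to identify the optimal placement of the intervals.

\begin{lemma}
\label{spacing}
Let $v>0$, and let $(a_i)_{i\in\mathbb Z}$ be nondecreasing with
$a_{i+n}=a_i+nv$. Let $\phi:[0,\infty)\to[0,\infty]$ be continuous, convex
and nonincreasing, with limit $0$ at infinity. Put
\[
A(x)=\sum_{i:\,a_i<x}\phi(x-a_i),\qquad A_*(s)=\sum_{j\geq0}\phi(s+jv).
\]
Then
\begin{equation}
\label{lemma-ineq}
\int_0^{nv}e^{-A(x)}dx\;\geq\;n\int_0^ve^{-A_*(s)}ds .
\end{equation}
Suppose in addition that $\phi$ is finite, integrable, differentiable and
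strictly convex, and let $0<w<v$. Then the left side exceeds the right side
by at least $\kappa_\phi K$, where
$K=\#\{1\leq i\leq n:a_{i+1}-a_i\leq w\}$ and $\kappa_\phi>0$ depends only on
$\phi$, $v$ and $w$.
\end{lemma}

The lemma is in the spirit of the principle that regular arrivals minimize
queueing delay \cite{Hajek}. Its proof uses an auxiliary queue, built as in
Ref.~\cite{Loynes}, to select a set of prescribed length on which $A$ is
large.

\emph{Proof.} Assume first that $\phi$ is finite and integrable. Fix
$0<\ell<v$. Regard $a_i$ as the arrival time of a customer who needs a time
$\ell$ from a single server. The service of this customer starts at
\[
b_i=\max_{k\leq i}\,[a_k+(i-k)\ell].
\]
The maximum exists because $\ell<v$. We have $b_{i+1}=\max(a_{i+1},b_i+\ell)$
and $b_{i+n}=b_i+nv$. The busy set $B=\bigcup_i[b_i,b_i+\ell)$ is thus a
disjoint union, with length $n\ell$ per period. Moreover
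$[a_i,b_i)\subset B$. Indeed, if $k$ attains the maximum for $b_i$, then
$b_j=a_k+(j-k)\ell$ for $k\leq j\leq i$, and $a_k\leq a_i$.

We claim that postponing an arrival to the start of its service cannot
increase its contribution on $B$:
\begin{equation}
\label{postpone}
\int_{B\cap(a_i,\infty)}\phi(x-a_i)\,dx\;\geq\;
\int_{B\cap(b_i,\infty)}\phi(x-b_i)\,dx .
\end{equation}
With $u=b_i-a_i$, the left side minus the right side equals
\[
\int_0^u\phi(s)\,ds-\int_{B\cap(b_i,\infty)}[\phi(x-b_i)-\phi(x-b_i+u)]\,dx .
\]
The bracket is nonnegative, and its integral over all of $(b_i,\infty)$ is
$\int_0^u\phi$. This proves Eq.~(\ref{postpone}).

By periodicity, the sum of the left sides of Eq.~(\ref{postpone}) over
$1\leq i\leq n$ is the integral of $A$ over one period of $B$. For each $j$,
the average of $b_{i+j}-b_i$ over these $i$ is $jv$. Jensen's inequality
therefore gives
\begin{equation}
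\label{busy}
\int_{B\cap[0,nv)}A\;\geq\;
\sum_{j\geq0}\int_0^\ell\sum_{i=1}^n\phi(s+b_{i+j}-b_i)\,ds
\;\geq\;n\int_0^\ell A_* .
\end{equation}
Consequently, for every $c\geq0$,
\[
\int_0^{nv}(A-c)_+\geq\int_{B\cap[0,nv)}(A-c)\geq n\int_0^\ell(A_*-c).
\]
Since $A_*$ is nonincreasing, taking the supremum over $\ell$ yields
\[
D(c)\equiv\int_0^{nv}(A-c)_+-n\int_0^v(A_*-c)_+\geq0 .
\]
Now $\int_0^{nv}A=n\int_0^\infty\phi=n\int_0^vA_*$, and
$e^{-z}=1-z+\int_0^\infty(z-c)_+e^{-c}dc$ for $z\geq0$. The difference
between the two sides of Eq.~(\ref{lemma-ineq}) is thus
$\int_0^\infty D(c)e^{-c}dc\geq0$.

A general $\phi$ is the increasing limit of the functions
$\phi_k(s)=\big(\inf_{u\geq0}[\phi(s+u)+ku]-1/k\big)_+$. These are finite,
continuous, convex, nonincreasing and compactly supported, so
Eq.~(\ref{lemma-ineq}) follows by bounded convergence.

For the last assertion, take $w/2\leq\ell\leq w$. Since
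$b_{i+1}-b_i\leq\max(a_{i+1}-a_i,\ell)$, at least $K$ of the differences
$b_{i+1}-b_i$ in a period are at most $w$. Subtracting the tangent to $\phi$
at $s+v$ shows that the term $j=1$ in Eq.~(\ref{busy}) exceeds its Jensen
bound by at least $K\int_0^{w/2}\gamma(s)\,ds$, where
\[
\gamma(s)=\phi(s+w)-\phi(s+v)-(w-v)\,\phi'(s+v)>0 .
\]
For $c=A_*(\ell)$ we have $\int_0^v(A_*-c)_+=\int_0^\ell(A_*-c)$, so this
excess is a lower bound for $D(c)$. As $A_*$ is continuous and strictly
decreasing, we may take
\[
\kappa_\phi=\big(e^{-A_*(w)}-e^{-A_*(w/2)}\big)\int_0^{w/2}\gamma(s)\,ds>0.
\qquad\Box
\]

\section{ARBITRARILY CHANGING TEMPERATURE}
\label{main}

\subsection{Frequency and magnitude of records}

Consider any history of range at most $L=nv$, with $v>0$. Shift it so that
its maximum is $L$. Remove one year in which the maximum is attained, and
call the other values $0\leq a_1\leq\cdots\leq a_n\leq L$. Extend this list
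by $a_{i+n}=a_i+L$.

The set $U_y$ lies in $(y,\infty)$, and we split it at $y+L$. The removed
year contributes nothing below this point. For $0<x<L$,
\[
\Prob(y+x\notin U_y)=\prod_{1\leq i\leq n:\ a_i<x}F(y+x-a_i)\geq e^{-A(x)},
\]
where $A$ is formed from the extended list and $\phi(s)=h(y+s)$. This $\phi$
is convex because $F$ is log-concave. Lemma~\ref{spacing} gives
\begin{equation}
\label{window}
\E\,|U_y\cap(y,y+L)|\leq n\,c_y(v).
\end{equation}
The rest of $U_y$ lies between $y+L$ and $L+\max_tX_t$. Hence
\begin{equation}
\label{Ubound}
\E|V_y|\leq\E|U_y|\leq\E\Big(\max_{0\leq t\leq n}X_t-y\Big)_++n\,c_y(v).
\end{equation}
We integrate against the positive measure $d\lambda_\delta$ and use
Eqs.~(\ref{layer}), (\ref{const}) and (\ref{steady}). The result is
Eq.~(\ref{main-g}) below for every $g_\delta$ with $\delta\geq0$.

Any nondecreasing concave $g$ with $g(0)=0$, possibly with a jump at 0, can
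be written as
\[
g(z)=g(0+)\,g_0(z)+g'(\infty)\,z+\int_{(0,\infty)}\delta\,g_\delta(z)\,\nu(d\delta),
\]
where $\nu=-g''$ is a positive measure. Also $\delta g_\delta(z)$ increases
to $z$ as $\delta\to\infty$. The inequality therefore extends to all such
$g$.

In the other direction, Eq.~(\ref{lower}) shows that for $m_t=vt$ the mean
count falls short of $H_{n+1}+np(v)$ by at most
\[
\sum_{t=1}^n\min\Big\{\frac1{t+1},p(v)\Big\}
\leq\int_0^n\min\Big\{\frac1s,p(v)\Big\}ds\leq1+\ln[1+np(v)].
\]
Since the case $v=0$ is immediate, we have proved the following.

\begin{theorem}
\label{thm-main}
Let the weather have a log-concave density, and let $v\geq0$. For every
history of range at most $nv$, and every nondecreasing concave function $g$
on $[0,\infty)$ with $g(0)=0$,
\begin{equation}
\label{main-g}
\sum_{t=1}^n\E g(J_t)\leq\sum_{t=1}^n\E_0\,g(J_t)+n\,\E g(J^{(v)}).
\end{equation}
In particular,
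\begin{equation}
\label{main-N}
\E N_n\leq\mu\equiv H_{n+1}+np(v).
\end{equation}
For the linear history $m_t=vt$, we have $\E N_n\geq\mu-1-\ln[1+np(v)]$.
\end{theorem}

The relative gap between these bounds is at most $(1+\ln\mu)/\mu$. Because
$\mu\geq H_{n+1}$, it tends to zero uniformly in $v$ and $F$.

The theorem also tells us something about the linear model itself. Let the
climate warm at rate $v_1$ for the first $\lfloor\theta n\rfloor$ years and
at rate $v_2$ afterwards, where $v_1\geq v_2\geq0$. The range is at most
$n[\theta v_1+(1-\theta)v_2]$, while Eq.~(\ref{lower}) gives
\begin{equation}
\label{twoslope}
\E N_n\geq n\,[\theta p(v_1)+(1-\theta)p(v_2)].
\end{equation}
Comparing with Eq.~(\ref{main-N}) as $n\to\infty$ shows that \emph{the record
rate $p(v)$ is concave on $v\geq0$ for every log-concave density}.

\subsection{Fluctuations in the number of records}

To judge an observed count, we need a tail bound as well as a mean. Record
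events under a linear trend are known to repel each other in light-tailed
examples \cite{WFK}, which suggests comparison with a Poisson variable. For
$-1\leq r\leq n$ define
\[
\rho_r(x)=\sum_{t=r+1}^nf(x-m_t)\prod_{r<s<t}F(x-m_s),\qquad
\rho(x)=\int\Prob(x\in U_y)\,d\lambda_0(y).
\]
As in Eq.~(\ref{layer}), $\rho_r(x)=\int\Prob(x\in V'_y)\,d\lambda_0(y)$,
where $V'_y$ is formed from the years $r+1,\ldots,n$ alone. Since
$V'_y\subset U_y$, we have $\rho_r\leq\rho$. Equation~(\ref{Ubound}) gives
$\int\rho\leq\mu$.

Summing over the years $t_1<\cdots<t_k$ of $k$ records, with $t_0=-1$, and
integrating over their values, we find
\[
\E\binom{N_n}{k}=\int_{x_1<\cdots<x_k}\ \sum_{t_1<\cdots<t_k}\ \prod_{i=1}^k
\Big[f(x_i-m_{t_i})\prod_{t_{i-1}<s<t_i}F(x_i-m_s)\Big]dx_1\cdots dx_k .
\]
The sum over $t_k$ is at most $\rho(x_k)$, the sum over $t_{k-1}$ is then at
most $\rho(x_{k-1})$, and so on. Thus $\E\binom{N_n}{k}\leq\mu^k/k!$, and
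$\E z^{N_n}\leq e^{(z-1)\mu}$ for $z\geq1$. Markov's inequality now gives,
under the assumptions of Theorem~\ref{thm-main},
\begin{equation}
\label{tail}
\Prob(N_n\geq k)\leq e^{-\mu}\,(e\mu/k)^k,\qquad k\geq\mu .
\end{equation}
When $F$ is known, a large count therefore rejects all histories of range at
most $nv$ simultaneously.

\subsection{Uniqueness of steady warming}

We next show that departures from steady warming carry a definite cost.
Suppose that $f$ is positive on the whole line and strictly log-concave, as
the Gaussian is. From $F(y)/f(y)=\int_0^\infty[f(y-u)/f(y)]\,du$ and the
analogous formula for $\Fb/f$, the function $h$ is strictly convex and
$\lambda_0$ is strictly increasing. Fix $0<w<v$, and let
\[
S_n(w)=\#\Big\{1\leq t\leq n:\ m_t\leq\max_{s<t}m_s+w\Big\}
\]
be the number of years in which the history fails to beat its previous
maximum by more than $w$.

The proof of Theorem~\ref{thm-main} discarded two nonnegative terms. Keeping
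them gives
\begin{equation}
\label{deficit}
\mu-\E N_n\geq\int\big[nc_y(v)-\E|U_y\cap(y,y+L)|\big]d\lambda_0(y)
+\int\E|U_y\setminus V_y|\,d\lambda_0(y).
\end{equation}
By Lemma~\ref{spacing}, the first integral is at least $\kappa_1K$, where
$\kappa_1=\int_0^1\kappa_{h(y+\cdot)}\,d\lambda_0(y)>0$.

For the second integral, call year $t$ \emph{crowded} if $|m_s-m_t|\leq w$
for some $s\neq t$, and let $C$ be the number of crowded years. All gaps of
the sorted history, except possibly the top one, are gaps of the list
$(a_i)$. Hence $C\leq2(K+1)$. Put
\[
R_t=\sum_{s:\,m_s<m_t}h(m_t-m_s),\qquad \Gamma=\sum_{j\geq0}h(jw)<\infty .
\]
The values in uncrowded years are more than $w$ apart. Thus the uncrowded
years $s$ contribute at most $\Gamma$ to any one $R_t$. Likewise, each
crowded year $s$ contributes at most $\Gamma$ to the sum of $R_t$ over
uncrowded $t$. It follows that $R_t>2\Gamma$ for at most $C$ uncrowded years.
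Among the years counted by $S_n(w)$, at least $S_n(w)-2C$ are therefore
uncrowded and have $R_t\leq2\Gamma$.

Let $t$ be such a year. Some $r<t$ has $m_r\geq m_t-w$, and hence
$m_r>m_t+w$. For $m_t<x<m_t+w/2$, consider the event
\[
T_t>x,\qquad T_r>x,\qquad T_s\leq x\ \text{ for all } s \text{ with } m_s<m_t .
\]
Its probability is at least $\Fb(w)^2e^{-2\Gamma}$. On this event,
$\tau_x\leq r$ and $m_{\tau_x}\geq m_t$. Since $t$ is uncrowded,
$m_{\tau_x}>m_t+w$. Therefore $x\in U_y\setminus V_y$ whenever $-w/2<y<0$.
The ranges of $x$ for different $t$ are disjoint. The second integral in
Eq.~(\ref{deficit}) is thus at least $\kappa_2\,[S_n(w)-4K-4]_+$, with
\[
\kappa_2=\tfrac w2\,[\lambda_0(0)-\lambda_0(-w/2)]\,\Fb(w)^2e^{-2\Gamma}>0 .
\]
Adding the two estimates and taking $\kappa=\min(\kappa_1/4,\kappa_2,1/4)$,
we obtain the following.

\begin{theorem}
\label{thm-stab}
Let the weather density be positive on the whole line and strictly
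log-concave, and let $0<w<v$. There is a constant $\kappa=\kappa(F,v,w)>0$
such that, for every $n$ and every history of range at most $nv$,
\begin{equation}
\E N_n\leq H_{n+1}+np(v)+1-\kappa\,S_n(w).
\end{equation}
\end{theorem}

Suppose that histories of range at most $nv$ achieve $\E N_n=np(v)+o(n)$.
Then $S_n(w)=o(n)$ for every $w<v$. The increments $d_t$ of
$\max_{s\leq t}m_s$ are nonnegative and sum to at most $nv$, so
$\sum_t|d_t-v|=o(n)$. Also $d_t=m_t-m_{t-1}$ unless $t$ or $t-1$ is counted
by $S_n(w)$. Hence, for every $\epsilon>0$, the yearly warming is within
$\epsilon$ of $v$ in all but $o(n)$ years.

\subsection{Gaussian and uniform distributions}

To make Theorem~\ref{thm-main} explicit, we need $p(v)$ for small $v$. This
regime was analyzed in Refs.~\cite{LW,FWK}, and we include a short
derivation. Let
\[
Q(y)=\E(X_0-y)_+=\int_y^\infty\Fb(x)\,dx .
\]
Using $1-\sum\Fb\leq\prod F\leq\exp(-\sum\Fb)$ in Eq.~(\ref{steady}), we get
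\begin{equation}
\label{cbounds}
v\big[1-e^{-Q(y+v)/v}\big]\leq c_y(v)\leq\min\{v,Q(y)\}.
\end{equation}
If $Q(z)\geq v$, the upper bound and Fubini's theorem give
\begin{equation}
\label{pupper}
p(v)\leq\int Q(\max\{y,z\})\,d\lambda_0(y)
=\int_z^{x^*}\Fb(x)\lambda_0(x)\,dx=\Fb(z).
\end{equation}

For the standard Gaussian, $\lambda_0(z)\sim z$, $\Fb(z)\sim zQ(z)$ and
$\ln Q(z)\sim-z^2/2$ as $z\to\infty$. Choose $z$ with $Q(z)=v$, so that
$z\sim\sqrt{2\ln(1/v)}$ as $v\to0$. Equation~(\ref{pupper}) gives
$p(v)\leq[1+o(1)]vz$. For fixed $\epsilon\in(0,1)$, Eq.~(\ref{cbounds}) gives
$c_y(v)\sim v$ uniformly in $y\leq(1-\epsilon)z$, so that
$p(v)\geq[1-\epsilon-o(1)]vz$. Thus $p(v)\sim v\sqrt{2\ln(1/v)}$.

For the uniform distribution on $[0,1]$, Eq.~(\ref{pv}) reads
$p(v)=\int_0^1\prod_{j\geq1}[1-(s-jv)_+]\,ds$. With $s=u\sqrt v$, the product
tends to $e^{-u^2/2}$, and for $v\leq1$ it is at most $e^{-(u-1)_+^2/2}$.
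Dominated convergence gives $p(v)\sim\sqrt{\pi v/2}$. Rescaling and applying
Theorem~\ref{thm-main}, we obtain the worst case in both models.

\begin{corollary}
Let $n\to\infty$, and let $\Delta>0$ and the noise width depend on $n$. The
largest value of $\E N_n$ over histories of range at most $\Delta$ is
asymptotic to
\[
\ln n+\frac\Delta\sigma\sqrt{2\ln\frac{n\sigma}\Delta}
\]
for Gaussian weather of variance $\sigma^2$, provided $\Delta=o(n\sigma)$. It
is asymptotic to $\ln n+\sqrt{\pi n\Delta/(2d)}$ for weather that is uniform
on an interval of length $d$, provided $\Delta=o(nd)$.
\end{corollary}

The bound is also informative on the time scale of Ref.~\cite{RP}. Take
$n=125$, Gaussian weather with $\sigma=5^\circ$C, and $\Delta=0.75^\circ$C,
which is the change produced by $0.6^\circ$C per century. In units of
$\sigma$, $v=0.0012<Q(2.65)$, so Eq.~(\ref{pupper}) gives $np(v)<0.51$. In a
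stationary climate, the count for one calendar day has mean $5.42$ and
standard deviation $1.94$. No history within this band can raise the mean by
more than about a quarter of a standard deviation.

\section{ROLE OF NATURAL VARIABILITY}
\label{var}

We now combine the two effects that were treated separately in
Ref.~\cite{RP}, a trend and temporal correlations. Let
\[
m_t=vt+Z_t,\qquad v>0,
\]
where $(Z_t)_{t\in\mathbb Z}$ is strictly stationary, has finite mean, and is
independent of the weather. It may be periodic, non-Gaussian, or correlated
over arbitrarily long times. Put $Y_t=X_t+Z_t$ and
\[
J^Z=\Big(Y_0-\sup_{j\geq1}\,(Y_{-j}-jv)\Big)_+,\qquad p_Z=\Prob(J^Z>0).
\]

Since the $Y_t$ are identically distributed and integrable,
$Y_{-j}/j\to0$ almost surely and $\E\max_{0\leq t\leq n}|Y_t|=o(n)$. The same
holds for $Z$. By stationarity, $J_t$ is distributed as the expression for
$J^Z$ with the supremum restricted to $j\leq t$. This expression equals $J^Z$
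for all large $t$, and it is at most $(Y_0-Y_{-1}+v)_+$. Hence
$\E g_\delta(J_t)\to\E g_\delta(J^Z)$ for every $\delta\geq0$, so that $p_Z$
is the limiting record rate. Likewise,
\[
\E J^Z=\lim_{n\to\infty}\frac{\E(M_n-T_0)}{n}=v .
\]

Now condition on $Z$, and let
$r=\lceil(2/v)\max_{0\leq t\leq n}|Z_t|\rceil$. Prolong the history by $r$
years at the constant value $m_n$. Its range is at most $(n+r)v$. Since
$g_\delta\leq g_0\leq1$, Theorem~\ref{thm-main} gives
\[
\sum_{t=1}^n\E[g_\delta(J_t)\mid Z]\leq H_{n+1}+2r+n\,\E g_\delta(J^{(v)}).
\]
Averaging over $Z$ and using $\E r=o(n)$, we obtain
$\E g_\delta(J^Z)\leq\E g_\delta(J^{(v)})$. For $\delta=0$ this says that
$p_Z\leq p(v)$. For $\delta>0$, because the means are equal, it says that
$\E(J^Z-\delta)_+\geq\E(J^{(v)}-\delta)_+$. This is the standard criterion
for convex order.

If Theorem~\ref{thm-stab} applies, we use it in the same way. Every year with
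$Z_t-Z_{t-1}\leq w-v$ is counted by $S_n(w)$, so
\[
p_Z\leq p(v)-\kappa\,\Prob(Z_1-Z_0\leq w-v).
\]
Since $\E(Z_1-Z_0)=0$, the last probability is positive for $w$ close to $v$,
unless $Z_1=Z_0$ almost surely. We have thus proved the following.

\begin{theorem}
\label{thm-var}
Let the weather have a log-concave density, let $v>0$, and let $Z$ be
strictly stationary, integrable, and independent of the weather. Then
\[
p_Z\leq p(v),\qquad \E J^Z=\E J^{(v)}=v,\qquad
\E\psi(J^Z)\geq\E\psi(J^{(v)})
\]
for every convex $\psi:\mathbb R\to\mathbb R$. If the density is positive on
the whole line and strictly log-concave, then $p_Z<p(v)$ unless $Z$ is almost
surely constant in time.
\end{theorem}

The standing record rises at mean speed $v$ whatever the variability. What
changes is how this rise is divided among the years. Pure steady warming
gives the most records, the smallest mean jump per record, $v/p(v)$, and the
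smallest mean annual excess over any margin $\delta$. The last quantity is
one measure of the record-shattering events studied in Ref.~\cite{FSK}.

As an example, consider stationary Gaussian anomalies whose spectral density
on $[-\pi,\pi]$ is at least $\sigma^2/(2\pi)$. They are distributed as the
sum of white noise of variance $\sigma^2$ and an independent stationary
Gaussian process. Their limiting record rate under linear warming is
therefore at most that of the white noise alone. No condition on the decay of
their correlations is needed.

\section{GENERAL WEATHER DISTRIBUTIONS}
\label{general}

Finally, let $F$ be any continuous distribution of finite mean. We also allow
\emph{feedback}: the history may be random and may respond to past weather,
provided that $X_t$ is independent of $(m_0,\ldots,m_t,X_0,\ldots,X_{t-1})$.
The rate $p$ need no longer be concave. Let $\hat p$ be its least concave
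majorant on $[0,\infty)$, that is, the supremum of
$\theta p(v_1)+(1-\theta)p(v_2)$ subject to $\theta v_1+(1-\theta)v_2=v$. It
is nondecreasing, and it is continuous for $v>0$. By Eq.~(\ref{twoslope}),
histories with two constant warming rates come arbitrarily close to the rate
$\hat p(v)$.

\subsection{A universal bound}

We first show that, for every $y$,
\begin{equation}
\label{einq}
\Fb(y)\leq e\,p(Q(y)).
\end{equation}
We may assume that $\Fb(y)>0$, and we put $u=Q(y)>0$. Since $h$ is
nonincreasing, $\sum_{j\geq1}h(x+ju)\leq u^{-1}\int_x^\infty h$. Also
$\Prob(X_0<z\mid X_0>y)\leq F(z)$ and $-F\ln F\leq\Fb$. Therefore
\[
\E\Big[\sum_{j\geq1}h(X_0+ju)\ \Big|\ X_0>y\Big]
\leq\frac1u\int_y^\infty h(z)F(z)\,dz\leq\frac{Q(y)}u=1,
\]
where $hF$ is read as 0 if $F=0$. Restricting the integral in Eq.~(\ref{pv})
to $x>y$ and applying Jensen's inequality gives $p(u)\geq\Fb(y)/e$, which is
Eq.~(\ref{einq}).

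Given $M_{t-1}-m_t=y$, the record probability in year $t$ is $\Fb(y)$ and the
mean increment is $Q(y)$. Equation~(\ref{einq}) and the concavity of $\hat p$
then yield
\begin{equation}
\label{feedback}
\frac{\E N_n-1}n\leq e\,\hat p\Big(\frac{\E(M_n-T_0)}n\Big).
\end{equation}
If the range is at most $nv$, then
$\E(M_n-T_0)\leq nv+\E(\max_tX_t-X_0)=nv+o(n)$. The long-run record rate is
thus at most $e\hat p(v)$.

\subsection{Stepwise warming}

The factor $e$ is needed even without feedback. For a large integer $k$, put
$\eta=k^{-2/3}$ and $\epsilon=k^{-2}$. Let the weather be uniform on
$[0,\epsilon]$ with probability $1-\eta$ (a mild year), and uniform on
$[1,1+\epsilon]$ with probability $\eta$ (a hot year). Under steady warming
at any rate $u>0$, a mild year can set a record only if the preceding
$\lfloor(1-\epsilon)/u\rfloor$ years were all mild. Using
$e^{-z}\leq1/(ez)$, we get
\[
p(u)\leq\eta+\frac{e^{-\eta(1-\epsilon)/u}}{1-\eta}
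\leq\eta+\frac{u}{e\,\eta(1-\eta)(1-\epsilon)} .
\]
The right side is affine in $u$, so it also bounds $\hat p(u)$. At
$v=\epsilon+1/k$, this gives $\hat p(v)\leq[1+o(1)]\,k^{-1/3}/e$ as
$k\to\infty$.

Now take the staircase $m_t=\epsilon t+\lfloor t/k\rfloor$, whose range is at
most $nv$. In each block of $k$ years, every year up to and including the
first hot one is almost surely a record. The long-run record rate is
therefore at least
\[
\frac{1-(1-\eta)^k}{k\eta}=[1+o(1)]\,k^{-1/3}.
\]
Together with Eqs.~(\ref{twoslope}) and (\ref{feedback}), this proves the
following.

\begin{theorem}
\label{thm-e}
Let $F$ be continuous with finite mean, and let $v>0$. Let $N_n^*(v)$ be the
supremum of $\E N_n$ over histories, with or without feedback, whose range is
almost surely at most $nv$. Then
\[
\hat p(v)\leq\liminf_{n\to\infty}\frac{N^*_n(v)}n
\leq\limsup_{n\to\infty}\frac{N^*_n(v)}n\leq e\,\hat p(v).
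\]
No constant smaller than $e$ is valid for all $F$ and $v$, even if only
deterministic increasing histories are allowed.
\end{theorem}

In particular, Theorem~\ref{thm-main} would be false without some assumption
on the shape of the weather distribution.

\section{DISCUSSION}
\label{disc}

A linear trend is usually adopted in record statistics because it is simple.
We have shown that, for independent log-concave weather, it is also
extremal. The quantities computed for steady warming bound the frequency and
the concave jump statistics of records for every history of the same range,
at every observation length. For Gaussian weather, only nearly linear
histories approach the maximal record rate.

This bears on the question of Redner and Petersen, whether records signal
warming or mere fluctuation. Suppose that the weather distribution is known
and log-concave. By Eq.~(\ref{tail}), a count far above
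$H_{n+1}+np(\Delta/n)$ is evidence that the underlying climate has moved by
more than $\Delta$, whatever path it took. By Theorem~\ref{thm-var}, a
sustained record rate above $p(v)$ cannot be explained by warming at speed
$v$ together with independent stationary variability of finite mean.

Several limitations should be kept in mind. (i) The comparison in
Theorem~\ref{thm-var} holds the weather distribution fixed. Adding $Z$ raises
the total variance, and we do not compare correlated and uncorrelated series
of equal variance. (ii) The linear history is optimal up to the logarithmic
term in Theorem~\ref{thm-main}. We do not claim that it is the exact
maximizer at finite $n$. (iii) The sharp inequality requires the history to
be independent of the weather. With feedback, we have proved only
Theorem~\ref{thm-e}. (iv) Temperatures were treated as continuous, whereas
rounding produces many ties in real data \cite{RP}.

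It would be interesting to know whether steady warming remains extremal when
the weather itself is autoregressive, and whether it also maximizes the rate
at which years enter the list of the $k$ warmest. The second question leads
to a version of Lemma~\ref{spacing} in which each level is counted up to $k$
times.

\end{document}
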